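# Testing Linearity without Smoothness in Binary Mixed Models with Normal Random Intercepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent binary responses, linearity of a regression function cannot be tested uniformly against all bounded alternatives. We show that a random intercept can remove this obstacle. Consider $D$ areas with i.i.d. unit level covariates, a known smooth link, and normal random intercepts whose unknown variance lies in a compact subinterval of $(0,\infty)$. The regression function is only measurable and bounded by $B$. Suppose the link is not a self-decomposable law with bounded jumps, which admits the logit and the complementary log-log. Then a fixed number of units per area, depending on the link, $B$ and the variance range, suffices to detect every function at $L^2$ distance of order $D^{-1/4}+(r/D)^{1/2}$ from the $r$-dimensional linear model. For nonatomic covariates this rate is minimax when $r\le\sqrt D$, and the condition on the link is necessary if the rate is to hold for every $B$. For the logit, four units suffice if $B$ is small or the null indices have uniformly bounded densities. For the probit, with nonatomic covariates and any fixed area size, no test beats $(\log D)^{-1/2}$, although two units give the fast rate when the variance is known.

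**Keywords and Phrases:** generalized mixed effects models, specification testing, minimax separation rate, curse of dimensionality, self-decomposability.

## 1 Introduction

Binary mixed models are a standard tool for clustered data and for small area statistics. Their predictions depend on the form of the fixed part, so this form has to be checked. Lombardía and Sperlich (2008) embed it in a partially linear model. For binary responses that model reads

$$P(Y_{dj}=1\mid u_d,\boldsymbol T_{dj},\boldsymbol X_{dj})=g\{m(\boldsymbol T_{dj})+\boldsymbol X_{dj}^t\boldsymbol\beta+u_d\},\qquad u_d\sim N(0,\sigma^2),\tag{1}$$

for areas $d=1,\dots,D$ and units $j=1,\dots,k$, with $\boldsymbol T_{dj}\in\mathbb R^q$ and $\boldsymbol X_{dj}\in\mathbb R^p$. We call the distribution function $g$ the link. They test whether $m$ is affine by extending the kernel method of Härdle, Mammen and Müller (1998). The random effect is a nuisance in that approach, and the required smoothness grows with $q$.

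We ask whether the random effect can take the place of the smoothness assumption. Write $\boldsymbol W=(\boldsymbol T,\boldsymbol X)$ and $f(\boldsymbol W)=m(\boldsymbol T)+\boldsymbol X^t\boldsymbol\beta$. Let $r=p+q+1$, and put

$$\rho(f)=\inf_{\ell\ \text{affine}}\|f-\ell\|,\qquad \|f\|^2=Ef(\boldsymbol W)^2 .$$

How small a value of $\rho(f)$ can be detected uniformly if we know only that $|f|\le B$?

Without random effects the answer is discouraging. For an $s$-Hölder binary regression function in dimension $q$, the separation rate with $n$ observations is $n^{-2s/(4s+q)}$. Without smoothness there is no uniformly consistent test. See Ingster and Suslina (2003) for the general theory, Mukherjee and Sen (2018) and Lee, Huang, Hassani and Dobriban (2023) for binary responses, and Barber (2020) for related limits on confidence statements.

The rate $n^{-1/4}$ is known to be attainable without smoothness when lack of fit shows up as overdispersion. This happens for Gaussian errors of known variance (Li, 1989; Baraud, 2002) and for replicated binomial data (Kania, Wasserman and Balakrishnan, 2025). In (1), however, no covariate value need be replicated, and a single binary response cannot be overdispersed. Other tests for clustered binary data include those of Pan and Lin (2005) and Bei, Chesher and Rosen (2026). We know of no power guarantee in this literature that is uniform over nonsmooth alternatives.

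We assume i.i.d. unit level covariates, a smooth link, and $\sigma$ in a compact interval $\Sigma\subset(0,\infty)$. For a large class of links and a sufficiently large fixed $k$, we show that the rate $D^{-1/4}$ holds over all $f$ bounded by $B$, as long as $r\le\sqrt D$. Thus, for $s<q/4$, adding an unobserved random intercept makes the testing problem strictly easier.

The mechanism is as follows. A very rough $m$ acts like unit level noise, and averaging over this noise replaces $g$ by a smoothed link. The random intercept moves the areas along that curve, so products of responses within an area reveal its shape. Because $\sigma$ is unknown, the shape is seen only up to scale. The method fails when smoothing the link can imitate rescaling it. Such imitation is familiar for the probit with normal noise (Zeger, Liang and Albert, 1988) and for the logit with unbounded bridge noise (Wang and Louis, 2003). We determine exactly which links allow the fast rate for every finite bound $B$.

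Several of our tools are borrowed. The expansion in neglected heterogeneity goes back to Chesher (1984). Dividing by a distance and passing to a limit is the method of Chen (1995), extended to finite mixtures of product laws by Wei and Nguyen (2022). Butler and Louis (1997) study identification in binary random effects models whose linear index is assumed correct.

Section 2 proves the basic inequality. Section 3 turns it into a test and gives the lower bounds. Section 4 treats small areas under the logit, known variance, and the limits of the result. The assumptions are collected in Section 5.

## 2 Bounding the Distance to the Parametric Model

Let $Z\sim N(0,1)$. Let $\varepsilon$ have distribution function $g$ and characteristic function $\chi$.

**Definition.** The link is *exceptional* if

$$\chi(\omega)=\exp\int_0^\infty\psi(e^{-x}\omega)\,dx,\qquad \psi(\omega)=\mathrm ib\omega+\int\frac{e^{\mathrm i\omega v}-1-\mathrm i\omega v}{v^2}\,\nu(dv),\tag{2}$$

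for some $b\in\mathbb R$ and some finite measure $\nu$ with compact support. The integrand equals $-\omega^2/2$ at $v=0$. Otherwise the link is *regular*.

The first equation in (2) is equivalent to $\omega\chi'(\omega)=\psi(\omega)\chi(\omega)$. It describes the self-decomposable laws whose driving Lévy process has bounded jumps (Jurek and Vervaat, 1983). The probit is exceptional, with $\nu$ concentrated at zero. In (2) the function $\chi$ is entire, so all exponential moments of $\varepsilon$ are finite. Hence the logit, complementary log-log and Student links are regular.

Put $I=[-B,B]$ and let $(A,M)$ have an arbitrary law $\pi$ on $I^2$. Later $A=\ell(\boldsymbol W)$ will be a fitted index and $M=f(\boldsymbol W)$ the true one. The fitted and true standard deviations are $\tau,\sigma\in\Sigma$. With independent copies $(A_l,M_l)$, define

$$p_j(a_1,\dots,a_j;\tau)=E\prod_{l\le j}g(a_l+\tau Z),$$

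$$\mu_j(\boldsymbol\omega)=E\Big[\{p_j(M_1,\dots,M_j;\sigma)-p_j(A_1,\dots,A_j;\tau)\}\,e^{\mathrm i\sum_l\omega_lA_l}\Big].$$

Let $\lambda(d\omega)$ be the probability measure proportional to $(1+\omega^2)^{-2}d\omega$. It has variance one and characteristic function $K(x)=(1+|x|)e^{-|x|}$. We compare

$$\delta_k=\Big(\sum_{j\le k}\int|\mu_j|^2\,d\lambda^{\otimes j}\Big)^{1/2}\qquad\text{and}\qquad\Delta=E(M-A)^2+|\sigma-\tau| .$$

The first quantity can be estimated at the parametric rate. The second is the one we want to control.

**Theorem 1.** *Assume [A.1] and let $g$ be regular. There are an integer $k_0$ and $c>0$, depending only on $g$, $B$ and $\Sigma$, such that for all $k\ge k_0$, all laws $\pi$ on $I^2$ and all $\sigma,\tau\in\Sigma$,*

$$\delta_k\ge c\,\Delta.\tag{3}$$

We prepare the proof by describing what happens when (3) fails. For $h\in C^2(I)$ set

$$G[h](z)=E\{h(A)g(M+\sigma z)\},\qquad G^\circ[h](z)=E\{h(A)g(A+\tau z)\}.$$

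Inside expectations these functions are evaluated at $Z$.

Extend $h$ to a compactly supported $C^2$ function. Fourier inversion and Plancherel's theorem give $h(a)=\int e^{\mathrm i\omega a}\tilde h(\omega)\lambda(d\omega)$ with $\|\tilde h\|_{L^2(\lambda)}\le C\|h\|_{C^2}$. By the Cauchy–Schwarz inequality,

$$\Big|E\prod_{l\le j}G[h_l]-E\prod_{l\le j}G^\circ[h_l]\Big|\le C^j\delta_j\prod_{l\le j}\|h_l\|_{C^2}.\tag{4}$$

For $1\le k\le\infty$, call a sequence $(\pi_i,\sigma_i,\tau_i)$ *critical of order $k$* if $\Delta_i>0$ and $\delta_{j,i}/\Delta_i\to0$ for every finite $j\le k$. Put $V=M-A$ and

$$\nu_i(\cdot)=\frac{E_{\pi_i}[V^2\,1\{(A,V)\in\cdot\}]}{\Delta_i},\qquad\kappa_i=\frac{\sigma_i-\tau_i}{\Delta_i}.$$

By compactness we can pass to a subsequence along which $(\pi_i,\sigma_i,\tau_i,\nu_i,\kappa_i)\to(\pi,\sigma,\tau,\nu,\kappa)$, the measures converging weakly. Writing $\|\nu\|$ for total mass,

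$$\|\nu\|+|\kappa|=1.\tag{5}$$

Let $P$ be the law of $A$ under $\pi$, let $G$ and $G^\circ$ refer to the limit, and put $g_2(x,v)=\int_0^1(1-y)g''(x+yv)\,dy$.

**Lemma 1.** *Take a critical sequence of order $k$ that converges as above. Let $\Pi$ be any polynomial of degree at most $k$ in finitely many variables, and let $h_1,h_2,\ldots\in C^2(I)$.*

*(i) $E\,\Pi(G[h_1],G[h_2],\dots)=E\,\Pi(G^\circ[h_1],G^\circ[h_2],\dots)$.*

*(ii) Suppose that in the limit $M=A$ almost surely and $\sigma=\tau$. There is a finite signed measure $b$ on $I$, depending only on the sequence, such that*

$$H[h](z)=\int h(a)g'(a+\tau z)\{b(da)+\kappa zP(da)\}+\int h(a)g_2(a+\tau z,v)\,\nu(da,dv)$$

*satisfies*

$$\sum_lE\big\{\partial_l\Pi(G^\circ[h_1],G^\circ[h_2],\dots)\,H[h_l]\big\}=0 .\tag{6}$$

*Proof.* Since $\Delta_i$ is bounded, $\delta_{j,i}\to0$. Part (i) follows from (4) by bounded convergence.

For (ii) we use the exact expansion

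$$
\begin{aligned}
g(M+\sigma_iz)-g(A+\tau_iz)={}&Vg'(A+\tau_iz)+V^2g_2(A+\tau_iz,V)\\
&+(\sigma_i-\tau_i)z\int_0^1g'\{M+\tau_iz+y(\sigma_i-\tau_i)z\}\,dy .
\end{aligned}
$$

With $b_i(h)=E_{\pi_i}\{Vh(A)\}/\Delta_i$, it gives

$$H_i[h](z):=\frac{G_i[h](z)-G_i^\circ[h](z)}{\Delta_i}=b_i\{h\,g'(\cdot+\tau_iz)\}+J_i[h](z).$$

Here $|J_i[h](z)|\le C\|h\|_\infty(1+|z|)$, and

$$J_i[h](z)\to J[h](z)=\int h(a)g_2(a+\tau z,v)\,d\nu+\kappa z\int h(a)g'(a+\tau z)\,dP .$$

The term $b_i$ needs care, because its total variation may diverge. Let $F_i(a)=Eg(a+\tau_iZ)$ and $F(a)=Eg(a+\tau Z)$. Then $F'>0$ and $F_i'\to F'$ in $C^2(I)$. Applying (4) with $j=1$ to $h/F_i'$ gives

$$b_i(h)=-EJ_i[h/F_i']+o(1)\|h\|_{C^2},$$

uniformly in $h$. So the $b_i$ are uniformly bounded functionals on $C^2(I)$, and

$$b_i(h)\to b(h):=-EJ[h/F'].\tag{7}$$

Since $|b(h)|\le C\|h\|_\infty$, the limit is a finite signed measure.

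By [A.1], $g'(\cdot+\tau_iz)$ is bounded in $C^2(I)$ uniformly in $i$ and $z$, and converges there for each $z$. Hence $H_i[h]\to H[h]$ pointwise, with $|H_i[h](z)|\le C\|h\|_{C^2}(1+|z|)$. Now divide (4) by $\Delta_i$, telescope the difference of products, and use dominated convergence. This proves (6) for monomials, and so for all $\Pi$. □

*Proof of Theorem 1.* Suppose the theorem is false. Then for each $i$ there is a triple whose discrepancy of order $i$ is less than $\Delta/i$. As $\delta_k$ increases with $k$, these triples form a critical sequence of order $\infty$.

*Step 1: the limit has $M=A$ and $\sigma=\tau$.* For $h>0$, the functions $G[h]$ and $G^\circ[h]$ are bounded, continuous and strictly increasing. By Lemma 1(i), their values at $Z$ have the same moments, hence the same quantiles. So $G[h]=G^\circ[h]$, and by linearity this holds for every $h$. Using rational $z$ and then continuity, we get for $P$-almost every $a$

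$$E\{g(M+\sigma z)\mid A=a\}=g(a+\tau z)\qquad\text{for all }z.\tag{8}$$

Fix such an $a$, give $M$ its conditional law, and take $\varepsilon$ independent of $M$. Then (8) says that $(\varepsilon-M)/\sigma$ and $(\varepsilon-a)/\tau$ have the same law. Equivalently,

$$\varepsilon\overset d=\zeta\varepsilon+U,\qquad\zeta=\tau/\sigma,\qquad U=a-\zeta M,$$

where $U$ is bounded.

If $\zeta<1$, iteration represents $\varepsilon$ as $\sum_{l\ge0}\zeta^lU_l$ with independent copies $U_l$. This sum is bounded, contradicting $g'>0$. If $\zeta>1$, then $|\chi(\omega)|\le|\chi(\zeta^l\omega)|\to0$ for every $\omega\ne0$, contradicting continuity at zero. Thus $\zeta=1$. The characteristic function of $U$ then equals one near zero, so $U=0$.

*Step 2: $H[h]=0$ for every $h$.* By (6), $E\{H[h]\,G^\circ[h]^j\}=0$ for all $j\ge0$. For $h>0$ the map $G^\circ[h]$ is bounded and injective. The image under it of the signed measure $H[h](z)e^{-z^2/2}dz$ has compact support and vanishing moments, so it is zero. By continuity $H[h]=0$, and linearity extends this to all $h$.

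*Step 3: the link is exceptional.* Let $Q$ be the sum of $P$, $|b|$ and the first marginal of $\nu$. Write $P(da)=p(a)Q(da)$, $b(da)=\bar b(a)Q(da)$ and $\nu(da,dv)=\nu_a(dv)Q(da)$. Step 2 shows that, for $Q$-almost every $a$ and all $z$,

$$\{\bar b(a)+\kappa p(a)z\}g'(a+\tau z)+\int g_2(a+\tau z,v)\,\nu_a(dv)=0 .$$

By (5) we can choose such an $a$ with $|\kappa|p(a)+\|\nu_a\|>0$. Substituting $x=a+\tau z$ gives

$$(b_0+\kappa_0x)g'(x)+\int g_2(x,v)\,\nu_a(dv)=0,\qquad|\kappa_0|+\|\nu_a\|>0 .$$

The integral term is integrable in $x$ by [A.1]. Hence so is $\kappa_0xg'(x)$. Taking Fourier transforms and multiplying by $-\mathrm i\omega$ yields

$$\kappa_0\,\omega\chi'(\omega)=\psi_0(\omega)\chi(\omega),\qquad\psi_0(\omega)=-\mathrm ib_0\omega+\int\frac{e^{-\mathrm i\omega v}-1+\mathrm i\omega v}{v^2}\,\nu_a(dv),$$

where the left side is read as zero if $\kappa_0=0$. Near the origin this implies $\kappa_0\,\omega(\log|\chi|)'=\operatorname{Re}\psi_0$.

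If $\nu_a=0$, then $\kappa_0\neq0$ and $|\chi|=1$ near zero, which is impossible. So $\nu_a\ne0$, and $\operatorname{Re}\psi_0(\omega)<0$ for small $\omega\ne0$. Since $|\chi|\le1$, this forces $\kappa_0>0$. Dividing by $\kappa_0$ and reflecting $\nu_a$ gives (2), with a measure supported in $[-2B,2B]$. This contradicts regularity. □

## 3 Testing the Parametric versus the Unrestricted Model

Let $\mathcal L$ be a given set of affine functions bounded by $B$, and let $\Theta=\mathcal L\times\Sigma$. We test $H_0:f\in\mathcal L$. For the upper bound, $f$ need not be partially linear. The statistic is of the fixed kernel type of Bierens (1982), applied to products of responses and to the fitted index alone.

**Procedure A.**

1. For $\theta=(\ell,\tau)\in\Theta$, put $a_{dl}=\ell(\boldsymbol W_{dl})$ and
$$e_{dj}=Y_{d1}\cdots Y_{dj}-p_j(a_{d1},\dots,a_{dj};\tau),\qquad j=1,\dots,k .$$

2. Compute $R(\theta)\ge0$ from
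$$R(\theta)^2=\frac1{D^2}\sum_{j=1}^k\sum_{d,d'=1}^De_{dj}e_{d'j}\prod_{l\le j}K(a_{dl}-a_{d'l}).$$

3. Keeping the covariates fixed, draw $u_d^*\sim N(0,\tau^2)$ and binary $Y^*_{dl}$ with success probabilities $g(a_{dl}+u_d^*)$. Let $c_\alpha(\theta)$ be the $(1-\alpha)$ quantile of the law of the resulting $R^*(\theta)$.

4. Reject $H_0$ if $R(\theta)>c_\alpha(\theta)$ for every $\theta\in\Theta$.

The bootstrap residuals are centred, independent across areas, and have variance at most $1/4$. So $E^*R^*(\theta)^2\le k/(4D)$, and Markov's inequality gives

$$c_\alpha(\theta)\le\{k/(4\alpha D)\}^{1/2}.\tag{9}$$

The right side of (9) may also be used as the critical value. We fix $\alpha\in(0,1/3)$.

**Theorem 2.** *Under [A.1]–[A.3], Procedure A has level at most $\alpha$ for every $D$. Suppose also that (3) holds, with one constant $c$, for the laws of $(\ell(\boldsymbol W),f(\boldsymbol W))$, $\ell\in\mathcal L$. Then, with probability at least $1-\alpha$,*

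$$\|f-\ell\|^2+|\sigma-\tau|\le C\Big\{R(\ell,\tau)+D^{-1/2}+\frac rD\Big\}\qquad\text{for all }(\ell,\tau)\in\Theta .\tag{10}$$

*In particular, the test has power at least $1-\alpha$ whenever*

$$\rho(f)\ge C'\{D^{-1/4}+(r/D)^{1/2}\}.\tag{11}$$

*The constants depend only on $g,\Sigma,k,\alpha$ and $c$.*

By Theorem 1, for a regular link and $k\ge k_0$ this covers every measurable $f$ with $|f|\le B$ and every law of the covariates.

*Proof.* Under $H_0$, the statistics $R$ and $R^*$ at the true parameter have the same law given the covariates. This proves the level.

Put $U_j(\theta,\boldsymbol\omega)=D^{-1}\sum_de_{dj}\exp(\mathrm i\sum_{l\le j}\omega_la_{dl})$. Its mean is $\mu_j(\boldsymbol\omega)$ for $(A,M)=(\ell(\boldsymbol W),f(\boldsymbol W))$. In the norm $\|\cdot\|_\lambda$ of $\bigoplus_{j\le k}L^2(\lambda^{\otimes j})$ we have $R=\|U\|_\lambda$ and $\delta_k=\|\mu\|_\lambda$. Therefore

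$$R(\theta)\ge c\,\Delta(\theta)-\|U(\theta)-\mu(\theta)\|_\lambda,\qquad\Delta(\theta)=\|f-\ell\|^2+|\sigma-\tau|.\tag{12}$$

We use the contraction inequality of Maurer (2016). If the real functions $\phi_d$ are $L$-Lipschitz on Euclidean space and the $\epsilon$'s are independent random signs, then

$$E\sup_\theta\sum_d\epsilon_d\,\phi_d\{\boldsymbol x_d(\theta)\}\le\sqrt2\,L\,E\sup_\theta\sum_{d,l}\epsilon_{dl}\,x_{dl}(\theta).$$

Let $\Theta_t=\{\theta\in\Theta:\Delta(\theta)\le t\}$ be nonempty and fix $(\ell_0,\tau_0)$ in it. On $\Theta_t$ we have $\|\ell-\ell_0\|\le2\sqrt t$ and, since $\Sigma$ is bounded, $|\tau-\tau_0|\le C\sqrt t$. Expanding $\ell-\ell_0$ in an orthonormal basis of at most $r$ affine functions gives

$$E\sup_{\Theta_t}\Big\{\sum_{d}\sum_{l\le j}\epsilon_{dl}(\ell-\ell_0)(\boldsymbol W_{dl})+\sum_d\epsilon_{d0}(\tau-\tau_0)\Big\}\le C\sqrt{Drt}.$$

The real and imaginary parts of each summand of $U_j$ are bounded by one. They are $C(1+|\boldsymbol\omega|)$-Lipschitz in $(a_{d1},\dots,a_{dj},\tau)$. Subtract their values at $(\ell_0,\tau_0)$, symmetrize, and apply the contraction inequality with both signs. This gives

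$$E\sup_{\Theta_t}|U_j-\mu_j|\le CD^{-1/2}\{1+(1+|\boldsymbol\omega|)\sqrt{rt}\}.$$

Replacing one area changes this supremum by at most $2/D$. By the Efron–Stein inequality its variance is at most $2/D$. Since $\lambda$ has a finite second moment, integration over $\boldsymbol\omega$ yields

$$E\sup_{\Theta_t}\|U-\mu\|_\lambda^2\le C(1+rt)/D .$$

Apply Markov's inequality with $t=2^{i+1}t_0$, $i\ge0$. The probability that $\|U-\mu\|_\lambda>(c/2)\max\{\Delta(\theta),t_0\}$ for some $\theta$ is at most

$$\sum_{i\ge0}\frac{C(1+2^{i+1}rt_0)}{D\,4^it_0^2}\le C\Big(\frac1{Dt_0^2}+\frac r{Dt_0}\Big).$$

This is at most $\alpha$ when $t_0$ is a large multiple of $D^{-1/2}+r/D$. Outside that event, (12) gives $\Delta(\theta)\le t_0+2R(\theta)/c$ for all $\theta$, which is (10). Finally, $\Delta(\theta)\ge\rho(f)^2$, so (9) and (10) prove the claim on power. □

**Remark 1.** Inequality (10) is simultaneous in $\theta$. It therefore bounds the error of any fitted model in $\Theta$, whether or not $H_0$ is true.

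We turn to lower bounds. All alternatives used for them have the partially linear form (1).

**Theorem 3.** *Assume [A.1]–[A.3] and let $\boldsymbol T$ be nonatomic. Fix $k$ and $(\ell,\tau)\in\Theta$ with $|\ell|\le B/2$. In each case below there is $c>0$ such that, for all large $D$, every test of level $\alpha$ at $(\ell,\tau)$ has power at most $2\alpha$ against some $(f,\sigma)$ with $|f|\le B$, $\sigma\in\Sigma$ and $\rho(f)\ge c\rho_D$.*

*(a) For any link, $\rho_D=D^{-1/4}$, with $c$ independent of $r$. If $\boldsymbol T$ is uniform on $[0,1]^q$, $r$ is fixed and $0<s\le q/4$, one may also require $f-\ell$ to be a function of $\boldsymbol T$ in the unit $s$-Hölder ball, with $c$ depending on $q$ and $s$.*

*(b) If $\tau<\max\Sigma$, (2) holds with $\nu$ supported in $[-v_0,v_0]$, and $B>8v_0>0$, then $\rho_D=D^{-4v_0/B}$.*

*(c) If $\tau<\max\Sigma$ and $g$ is the probit, then $\rho_D=(\log D)^{-1/2}$ for every $B>0$.*

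The proof uses the second moment method (Ingster and Suslina, 2003). Partition the range of $\boldsymbol T$ into $N$ cells of probability $1/N$, and consider

$$f_\xi=\bar f+\sum_{i=1}^N\xi_i\phi_i(\boldsymbol T).\tag{13}$$

Here $\bar f$ is affine, $\phi_i$ vanishes outside cell $i$, $\|\phi_i\|^2=a_0/N$ for some $a_0>0$, and the $\xi_i$ are i.i.d. and centred with finite positive variance. Let $L_\xi$ be the likelihood ratio of one area under $(f_\xi,\sigma)$ relative to $(\ell,\tau)$. An area meets several cells, so the likelihood does not factor over cells.

**Lemma 2.** *Suppose that $|L_\xi-1|\le\eta_1$ always, and that $|E_\xi L_\xi-1|\le\eta_2$ whenever the $k$ units lie in different cells. Then the chi-square divergence of the mixture over $\xi$ from the null law, for $D$ areas, is at most*

$$\exp\{D\eta_2^2+k^2(D\eta_1^2+D^2\eta_1^4)/N\}-1.\tag{14}$$

*If (14) is at most $\alpha^2$ and $N$ is large enough, every level $\alpha$ test has power at most $2\alpha$ against some $f_\xi$ with $\rho(f_\xi)^2\ge a_0\operatorname{Var}(\xi_1)/2$. When $|\xi_1|$ is constant, $N\ge8r$ is large enough.*

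*Proof.* Let $\xi'$ be an independent copy of $\xi$, and let $\Gamma=E_0\{(L_\xi-1)(L_{\xi'}-1)\}$, where $E_0$ is the null expectation. One plus the divergence equals $E(1+\Gamma)^D\le Ee^{D\Gamma}$.

Two units share a cell with probability at most $k^2/N$, so $E\Gamma\le\eta_2^2+k^2\eta_1^2/N$. Changing one of the $2N$ coordinates of $(\xi,\xi')$ changes $\Gamma$ by at most $2k\eta_1^2/N$. A function $S$ of independent variables with differences bounded by $c_i$ satisfies $Ee^{S-ES}\le\exp(\sum c_i^2/8)$ (McDiarmid, 1989). Taking $S=D\Gamma$ gives (14).

If (14) is at most $\alpha^2$, the total variation distance is at most $\alpha/2$. The average power is then at most $3\alpha/2$.

The squared norm of $\sum\xi_i\phi_i$ is $a_0N^{-1}\sum\xi_i^2$. By Bessel's inequality, its projection on the affine functions has expected squared norm at most $ra_0\operatorname{Var}(\xi_1)/N$. By the law of large numbers and Markov's inequality, the stated separation has probability at least $3/4$. Some $\xi$ with that separation therefore has power at most $2\alpha$. □

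*Proof of Theorem 3.* Given the covariates, the null probabilities of all $2^k$ response patterns are bounded away from zero.

(a) Take $\bar f=\ell$, $\sigma=\tau$, $\xi_i=\pm c_1D^{-1/4}$, and let $\phi_i$ be the indicator of cell $i$. The pattern probabilities have bounded first and second derivatives in the indices, and the linear Taylor term has mean zero. So we may take $\eta_1=Cc_1D^{-1/4}$ and $\eta_2=Cc_1^2D^{-1/2}$. Lemma 2 applies for $N\ge\max(D,8r)$ and small $c_1$.

For the Hölder statement, use $N=\lceil D^{1/q}\rceil^q$ cubes and rescaled copies of a fixed smooth bump. The Hölder norm of the perturbation is at most $Cc_1D^{-1/4}N^{s/q}$, which is at most one for small $c_1$.

(b) By (2), for each $t>0$ we have $\varepsilon\overset d=e^{-t}\varepsilon+V_t$. Here $V_t$ is independent of $\varepsilon$ and has characteristic function $\exp\int_0^t\psi(e^{-x}\omega)dx$. Thus

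$$g(a+\tau z)=E\,g\{e^t(a-V_t)+e^t\tau z\}\qquad\text{for all }a,z.\tag{15}$$

As $t\to0$ we have $EV_t=O(t)$ and $\operatorname{Var}V_t\sim\|\nu\|t$, where $\|\nu\|>0$. Moreover,

$$\log Ee^{yV_t}\le t\{|by|+\|\nu\|y^2e^{v_0|y|}/2\}.$$

Choose $t=D^{-8v_0/B}$ and $y=\pm(4/B)\log D$. The right side tends to zero, so

$$P(|V_t|>B/4)+E[V_t^2\,1\{|V_t|>B/4\}]\le C/D=o(t).\tag{16}$$

Hence $\tilde V=V_t1\{|V_t|\le B/4\}$ has variance of order $t$.

On each cell let $f_\xi=e^t(\ell-\tilde V_i)$, with independent copies $\tilde V_i$, and put $\sigma=e^t\tau$. This has the form (13). For large $D$, $|f_\xi|\le B$ and $\sigma\in\Sigma$. By (15) and (16), we may take $\eta_1=C$ and $\eta_2=C/D$. Choosing $N$ large in Lemma 2 gives a separation of order $\sqrt t=\rho_D$.

(c) Now $V_t\sim N(0,1-e^{-2t})$. For $t=B^2/(64\log D)$ we have $P(|V_t|>B/4)\le2/D$ and $\operatorname{Var}\tilde V\sim2t$. The rest is as in (b). □

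**Corollary 1.** *Assume [A.1]–[A.3]. Let $\boldsymbol T$ be nonatomic, $0\in\mathcal L$, and let $\Sigma$ have nonempty interior. In fixed dimension the following are equivalent:*

1. *The link is regular.*
2. *For every $B$ there is a fixed area size at which the separation rate $D^{-1/4}$ is attainable over all $f$ in (1) with $|f|\le B$.*

*For a regular link and fixed $k\ge k_0$, the rate $D^{-1/4}$ is minimax, and it remains so when $r$ grows with $r\le\sqrt D$.*

*Proof.* Combine Theorems 1, 2 and 3(a). For an exceptional link, use Theorem 3(b) with $B>16v_0$. □

**Remark 2.** Lemma 2 also recovers the classical obstacle. Take a symmetric link, $\ell=0$ and $k=1$. Random signs $\xi_i=\pm B$ give $\eta_2=0$, so alternatives at a fixed distance are undetectable. The same applies for any $k$ if $\sigma=0$, since the units are then independent. The gain in Corollary 1 is thus due to the shared random effect.

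## 4 Alternatives and Extensions

### 4.1 Four Units for the Logit

The proof of Theorem 1 gives no value for $k_0$. For $g=\Lambda$, where $\Lambda(x)=e^x/(1+e^x)$, we can say more. We use the proportional odds identity of Rasch (1960). We square it to obtain a moment of degree four, a device used for grouped mixtures by Vandermeulen and Scott (2019).

**Theorem 4.** *Let $g=\Lambda$.*

*(a) For every $B$ and every class $\mathcal P$ as in [A.4], inequality (3) holds with $k=4$, uniformly over $\sigma,\tau\in\Sigma$ and all $\pi$ whose first marginal lies in $\mathcal P$.*

*(b) There is $B_0>0$, depending on $\Sigma$, such that for $B\le B_0$ inequality (3) holds with $k=4$, uniformly over $\sigma,\tau\in\Sigma$ and all $\pi$.*

*(c) Assume [A.2] and [A.3]. Let $\boldsymbol T$ be nonatomic, $0\in\mathcal L$, and let $\Sigma$ have nonempty interior. If $k\le3$, then for every $B>0$ there is $\rho_0>0$ such that, for every $D$, each level $\alpha$ test has power at most $2\alpha$ against some alternative with $|f|\le B$ and $\rho(f)\ge\rho_0$.*

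Thus Theorem 2 applies with four units in cases (a) and (b), and in case (b) four cannot be reduced.

*Proof.* (a) Suppose there is a critical sequence of order 4. Its limit $P$ belongs to $\mathcal P$ and so has infinite support.

We need a completeness property. Let $\vartheta$ be a finite signed measure such that $\int\Lambda(a+x)\vartheta(dx)=0$ for $P$-almost every $a$. The integral is real analytic in $a$, so it vanishes on $\mathbb R$. The logistic characteristic function has no zeros, so differentiation and Fourier transformation give $\vartheta=0$. The same holds with $\Lambda'$ in place of $\Lambda$.

Put $S[h]=G[he^{-a}]$ and $\bar G[h]=\int h\,dP-G[h]$, and define

$$\Psi[h]=S[h]\bar G[1]-S[1]\bar G[h].$$

Write $w=e^{\tau z}$. Since $e^{-a}\Lambda(a+\tau z)=w\{1-\Lambda(a+\tau z)\}$, the versions built from $G^\circ$ satisfy $S^\circ[h]=w\bar G^\circ[h]$ and $\Psi^\circ[h]=0$.

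Lemma 1(i), applied to the quartic $\Psi[h]^2$, now gives $\Psi[h]=0$. The function $O=S[1]/\bar G[1]$ is positive, continuous and strictly increasing, and $S[h]=O\bar G[h]$ for all $h$. Hence, for $P$-almost every $a$,

$$E\{\Lambda(M+\sigma z)\mid A=a\}=\Lambda\{a+\log O(z)\}.$$

By Lemma 1(i) in degree one, $E\Lambda\{a+\log O(Z)\}=E\Lambda(a+\tau Z)$ for $P$-almost every $a$. Completeness gives $\log O(Z)\overset d=\tau Z$, and monotonicity gives $\log O(z)=\tau z$. This is (8), so $M=A$ and $\sigma=\tau$ as in Step 1.

Next apply (6) to the cubic $\Psi[h]G[\tilde h]$. As $\Psi^\circ=0$, we obtain $E\{\dot\Psi[h]G^\circ[\tilde h]\}=0$ for all $\tilde h$, where

$$\dot\Psi[h]=\bar G^\circ[1]\,\big(H[he^{-a}]+wH[h]\big)-\bar G^\circ[h]\,\big(H[e^{-a}]+wH[1]\big).$$

By completeness and continuity, $\dot\Psi[h](z)=0$ for all $h$ and $z$. For fixed $z$, replace $h$ by $h/(e^{-a}+w)$. Using $\Lambda(a+\tau z)=w/(e^{-a}+w)$ and $\Lambda'=\Lambda(1-\Lambda)$, we find

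$$H[h](z)=\gamma(z)\int h(a)\Lambda'(a+\tau z)\,P(da)$$

for a function $\gamma$ that does not depend on $h$.

Taking $h=1$ shows that $\gamma$ is continuous, with $|\gamma(z)|\le C(1+|z|)e^{\tau|z|}$. Equation (6) in degree one gives $E\{\gamma(Z)\Lambda'(a+\tau Z)\}=0$ for $P$-almost every $a$. By completeness $\gamma=0$, so $H=0$. Step 3 now contradicts the regularity of $\Lambda$.

(b) Otherwise there is a critical sequence of order 4, with $I=[-1,1]$, such that $\pi_i$ is supported in $[-1/i,1/i]^2$. In the limit $A=M=0$. Lemma 1(i) gives $E\tanh^2(\sigma Z/2)=E\tanh^2(\tau Z/2)$, so $\sigma=\tau$.

The measures $P$, $\nu$ and, by (7), $b$ are concentrated at the origin. Put $x=\tau z$ and $y=\tanh(x/2)=2G^\circ[1]-1$. Since $\Lambda''=-y\Lambda'$,

$$H[1]=b(\{0\})\Lambda'(x)+\Lambda'(x)\,y\,\varphi(x),\qquad\varphi(x)=\frac\kappa\tau\,\frac xy-\frac{\|\nu\|}2 .$$

By (6), $H[1]$ is orthogonal to $y$ and $y^3$, and its first term drops out by parity. Reweight the law of $\tau Z$ by $\Lambda'(x)y^2$. Under the new law, $\varphi$ has mean zero and is uncorrelated with $y^2$. But $x/y$ and $y^2$ are both strictly increasing in $|x|$, so their covariance is positive. Thus $\kappa=0$, and then $\|\nu\|=0$. This contradicts (5).

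(c) Take $\ell=0$ and $\tau$ in the interior of $\Sigma$. Let

$$G_{v,\sigma}(z)=\tfrac12\{\Lambda(v+\sigma z)+\Lambda(-v+\sigma z)\}.$$

The function $G_{v,\sigma}-1/2$ is odd, so its first and third moments vanish. Its second moment is continuous in $(v,\sigma)$ and, at $v=0$, strictly increasing in $\sigma$. For small $v\in(0,B]$, the intermediate value theorem therefore gives $\sigma\in\Sigma$ such that $G_{v,\sigma}(Z)$ and $\Lambda(\tau Z)$ share their first three moments. Apply Lemma 2 with $\bar f=0$, cell indicators, $\xi_i=\pm v$, $\eta_2=0$ and $N$ large. □

### 4.2 Known Variance

Both the failure of the probit and the need for more than two units under the logit come from not knowing $\sigma$. The following argument is related to the concavity proof of Borell's inequality by Mossel and Neeman (2015).

**Theorem 5.** *Assume [A.1], let $\Sigma=\{\sigma\}$, and let $g''/g'$ be strictly decreasing, as it is for the probit and the logit. Then, for every $B$, inequality (3) holds with $k=2$, uniformly over all $\pi$.*

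*Proof.* Let $F(x)=Eg(x+\sigma Z)$ and $w(x,y)=\partial_xp_2(x,y;\sigma)/F'(x)$. Reweight the law of $Z$ by $g'(x+\sigma Z)$. Under that law, $\partial_xw(x,y)$ is the covariance of $g(y+\sigma Z)$ and $(g''/g')(x+\sigma Z)$. It is negative and continuous, hence bounded away from zero on $I^2$. Suppressing $\sigma$, for $y\in I$ we get

$$
\begin{aligned}
&p_2(M,y)-p_2(A,y)-w(A,y)\{F(M)-F(A)\}\\
&\qquad=\int_A^M\{w(x,y)-w(A,y)\}F'(x)\,dx\le-c(M-A)^2 .
\end{aligned}
$$

Average once with $y$ an independent copy of $M$ and once with $y$ an independent copy of $A$, and add. The mixed terms cancel, leaving

$$2cE(M-A)^2\le Ep_2(A_1,A_2)-Ep_2(M_1,M_2)+E[h(A)\{F(M)-F(A)\}],$$

where $h(a)=Ew(a,M)+Ew(a,A)$. The norm $\|h\|_{C^2}$ is bounded uniformly in $\pi$. By (4), the right side is at most $C\delta_2$. □

### 4.3 Limits of the Results

*A common bound on $f$ is needed.* The logistic law is self-decomposable with unbounded jumps, and (15) holds with a rescaled bridge variable $V_t$ (Wang and Louis, 2003). If no bound is imposed, the construction in Theorem 3(b) needs no truncation. Then $\eta_2=0$ for a fixed small $t$, and alternatives at a fixed distance are undetectable.

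*The law of the random effects cannot be left free.* Fix $c>1$ and let $O(w)=w(w+c)/(cw+1)$, an increasing bijection of $(0,\infty)$. The polynomial $x^2-c(e^a+1)x+e^a$ is negative at $ce^a$, so its roots satisfy $0<x_1<ce^a<x_2$. Choose $\varpi\in(0,1)$ with $\varpi x_1+(1-\varpi)x_2=ce^a$. Clearing denominators gives

$$\varpi\Lambda(\log x_1+u)+(1-\varpi)\Lambda(\log x_2+u)=\Lambda\{a+\log O(e^u)\}.$$

So bounded two-point noise in the index, with random effect $u$, reproduces the noiseless logit model with random effect $\log O(e^u)$. This holds for every area size.

The guarantees of Section 3 therefore rest on the link and the normal law postulated in (1). A rejection may also signal that one of these is wrong. Area level covariates are not covered.

The constants in Theorems 1 and 4 come from compactness arguments and may be poor, and we make no claim about power in moderate samples. We have not determined the exact rate for exceptional links, the optimal dependence on $r$ beyond $\sqrt D$, or whether fewer than four units suffice in Theorem 4(a).

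## 5 Technical Assumptions

**A.1** The link $g$ is a known distribution function with three bounded continuous derivatives. Moreover, $g'>0$ on $\mathbb R$ and $g''$ is integrable.

**A.2** The vectors $\boldsymbol W_{dj}$, $d\le D$, $j\le k$, are i.i.d. with an arbitrary law. The $u_d$ are i.i.d. $N(0,\sigma^2)$ and independent of them. Given all these variables, the $Y_{dj}$ are independent Bernoulli variables with means $g\{f(\boldsymbol W_{dj})+u_d\}$.

**A.3** The function $f$ is measurable. Both $f$ and all $\ell\in\mathcal L$ are bounded by $B$ in absolute value on the support of $\boldsymbol W$. The parameter $\sigma$ lies in a given compact interval $\Sigma\subset(0,\infty)$.

**A.4** The class $\mathcal P$ is a weakly compact set of laws on $[-B,B]$, each with infinite support.

Condition [A.4] is used only in Theorem 4(a). It is satisfied by the set of all laws on $[-B,B]$ with density bounded by a given constant. If the areas have unequal nonrandom sizes, the upper bounds apply after keeping $k$ units from each area that has at least $k$, with $D$ the number of such areas. The lower bounds apply whenever all sizes are at most $k$.
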